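\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\Sig{\Sigma}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\def\lam{\lambda}
\def\mA{\mathcal{A}}
\def\T{\intercal}
\def\one{\mathbf{1}}
\def\lCL{\lambda_{\textup{CL}}}
\def\Dinit{\widehat{\Delta}^{(init)}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]

\title{\bf A Short Proof of the Convergence Rate for Transfer Learning in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rate of Trans-CLIME, the transfer learning estimator of a sparse precision matrix due to Li, Cai and Li, is given a short proof under the original assumptions. The main obstacle is that the true precision matrix need not satisfy the constraint of the transfer step. It is removed by linear programming duality, which gives one deterministic lemma covering both CLIME and the transfer step. The aggregation step is handled by the Pythagorean theorem, so the column-wise and Frobenius bounds follow together. One formula of the algorithm is read with a transpose that the original proof uses implicitly, and an example shows that the theorem is false without it.
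\end{abstract}

\noindent{\it Keywords:} Precision matrix, Dantzig selector, duality, linear aggregation.

\section{Introduction}

A Gaussian graphical model (GGM) encodes conditional independence in the zeros of a precision matrix. With data from one study, a sparse precision matrix can be estimated by CLIME \citep{Cai11}, a linear program of the same type as the Dantzig selector \citep{CT07,BRT09}. When related studies are available, \citet{LCL} propose Trans-CLIME. Their main result, Theorem 2.1, states that it improves on the single-study rate if the auxiliary studies are large and similar to the target, and retains that rate otherwise. All references to that paper are to its October 2020 arXiv version.

Several later papers treat related problems. \citet{He22} obtain a similar rate for Gaussian copula models. They assume bounded column-wise $\ell_1$-norms of the precision matrices, restrict the divergence further, and leave the aggregation step unanalyzed. \citet{Ren24} study a penalized estimator for tensor data, also with bounded column-wise $\ell_1$-norms. \citet{ZMK} and \citet{YZR} use other estimators and other notions of similarity. We know of no shorter proof of the original theorem in this literature, and the aim of this paper is to give one.

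\subsection{Model set-up}

The target study consists of $x_1,\dots,x_n\sim N(0,\Sig)$ in $\R^p$, $p\geq2$, and the goal is to estimate $\Omega=\Sig^{-1}$. For each $k$ in a known set $\mA$, an auxiliary study supplies $n_k$ observations from $N(0,\Sig^{(k)})$. Its divergence matrix is $\Delta^{(k)}=\Omega\Sig^{(k)}-I_p$. The model belongs to $\mathbb{G}_1(s,h)$ if each column of $\Omega$ has at most $s$ nonzero entries and
\[
\max_j\|\Delta^{(k)}_{j,\cdot}\|_1+\max_j\|\Delta^{(k)}_{\cdot,j}\|_1\leq h\quad\text{for all }k\in\mA .
\]
Put $n_{\mA}=\sum_{k\in\mA}n_k$, $\Sig^{\mA}=\sum_{k\in\mA}n_k\Sig^{(k)}/n_{\mA}$ and $\Delta^{\mA}=\Omega\Sig^{\mA}-I_p$. By convexity, every row and column of $\Delta^{\mA}$ has $\ell_1$-norm at most $h$.

\subsection{Contributions}

The two long parts of the original proof are replaced. For the transfer step, \citet{LCL} introduce an auxiliary Lasso and a random surrogate parameter. They prove an oracle inequality in two cases, bound empirical quadratic forms at data-dependent vectors, and return to the actual estimator through further cases, following \citet{BRT09}. Here all of this is replaced by one bound on the dual linear program (Lemma \ref{lem-dual}). The same lemma gives the rate of CLIME. For the aggregation step, the original proof needs a separate argument for each norm, repeated for each candidate. Here one orthogonal decomposition suffices (Lemma \ref{lem-agg}).

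The remaining ingredients are not new, although their proofs are included. The division into two regimes and the decomposition (\ref{eq-dec}) come from \citet{LCL}. The use of sparsity in (\ref{eq-cone}) is the usual one \citep{CT07}. Inequality (\ref{eq-re}) is of the type established by \citet{RWY10}, and we prove it by the argument of \citet[Lemma 2.1]{PV14}. Viewing linear aggregation as a projection is classical \citep{Nem00,Tsy03}. The dual of the Dantzig selector is also well known; see \citet{MWZ} for computation and \citet{ZL} for a stability analysis based on linear programming.

\subsection{Organization and notation}

Section \ref{sec2} states the algorithm and the theorem, and Section \ref{sec-diss} comments on the argument. Appendix \ref{app-proof} contains the entire proof. Appendix \ref{app-ex}, which that proof does not use, contains the example concerning the transpose.

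For a matrix $A$, we write $A_j$ for column $j$, $A^+$ for the Moore--Penrose inverse, and $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms. Further, $\|A\|_1=\sum_j\|A_j\|_1$, $\|A\|_{\infty,1}=\max_j\|A_j\|_1$ and $\|A\|_{\infty,\infty}=\max_{i,j}|A_{i,j}|$. For a vector, $\|u\|_{\Sig}^2=u^{\T}\Sig u$. Set
\[
\eps=\sqrt{\log p/n},\qquad \eps_{\mA}=\sqrt{\log p/n_{\mA}},\qquad \delta_n=\eps\wedge h .
\]
The symbol $\lesssim$ hides factors depending only on the constants $C,c,c_0,\dots,c_3$ below.

\section{GGM estimation with Trans-CLIME}
\label{sec2}

\subsection{The algorithm}

Split the target sample into folds of sizes $cn$ and $m=(1-c)n$, with $c\in(0,1)$ fixed. Let $\widehat{\Sig}$, $\widetilde{\Sig}$ and $\widehat{\Sig}^{\mA}$ be the averages of $xx^{\T}$ over the first fold, the second fold and the pooled auxiliary samples. The CLIME estimator is denoted by
\[
M=\argmin\{\|A\|_1:\|\widehat{\Sig}A-I_p\|_{\infty,\infty}\leq\lCL\}.
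\]

\underline{Step 1}. Estimate the divergence matrix, correct the bias, and threshold:
\begin{align}
\Dinit&=\argmin\{\|A\|_1:\|\widehat{\Sig}A-(\widehat{\Sig}^{\mA}-\widehat{\Sig})\|_{\infty,\infty}\leq\lam_{\Delta}\},\label{eq-init}\\
D&=\Dinit+M^{\T}(\widehat{\Sig}^{\mA}-\widehat{\Sig}-\widehat{\Sig}\Dinit),\label{eq-D}\\
\widehat{\Delta}^{\mA}&=\argmin\{\|A\|_1:\|A-D\|_{\infty,\infty}\leq2\lam_{\Delta}\}.\label{eq-thr}
\end{align}

\underline{Step 2}. Transfer, using the identity $\Sig^{\mA}\Omega=(\Delta^{\mA}+I_p)^{\T}$:
\[
\widehat{\Theta}=\argmin\{\|A\|_1:\|\widehat{\Sig}^{\mA}A-(\widehat{\Delta}^{\mA}+I_p)^{\T}\|_{\infty,\infty}\leq\lam_{\Theta}\}.
\]

\underline{Step 3}. Aggregate column by column: with $B_j=(M_j,\widehat{\Theta}_j)\in\R^{p\times2}$,
\[
\widehat{\Omega}_j=B_j(B_j^{\T}\widetilde{\Sig}B_j)^{+}B_j^{\T}e_j .
\]

Each program separates over columns, and (\ref{eq-thr}) separates over entries. Ties may be broken by any measurable rule that ignores the second fold. So that $\widehat{\Omega}$ is always defined, an infeasible program returns zero and Step 3 uses a pseudoinverse.

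\subsection{Convergence rate}

\begin{condition}[Gaussian samples]
\label{cond1}
All observations are independent, with the Gaussian laws given above. The eigenvalues of $\Sig$ and of $\Sig^{(k)}$, $k\in\mA$, lie in $[1/C,C]$.
\end{condition}

\begin{theorem}[Rate of Trans-CLIME; \citealp{LCL}]
\label{thm}
Suppose that Condition \ref{cond1} holds, the model is in $\mathbb{G}_1(s,h)$, and $s^2\log p\leq c_3n$ for an arbitrary constant $c_3$. Take $\lCL=c_0\eps$, $\lam_{\Delta}=c_1\eps$ and $\lam_{\Theta}=c_2\eps_{\mA}$, with constants large enough for (\ref{eq-const}) below. Write
\[
\psi=\frac{s\log p}{n_{\mA}+n}+\Big(h\delta_n\wedge\frac{s\log p}{n}\Big).
\]
Then, for each fixed $j$, as $n\to\infty$,
\begin{equation}
\label{eq-rate}
\frac1p\|\widehat{\Omega}-\Omega\|_F^2\vee\|\widehat{\Omega}_j-\Omega_j\|_2^2=O_P\Big(\psi+\frac1n\Big).
\end{equation}
\end{theorem}

No restriction is placed on $h$, on $n_{\mA}/n$, on the number of studies or on $\|\Omega\|_{\infty,1}$.

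The difficulty lies in Step 2. Its tolerance has order $\eps_{\mA}$, while the entries of $\widehat{\Delta}^{\mA}$ can have errors of the much larger order $\eps$. Thus $\Omega_j$ may be infeasible, and the usual starting point $\|\widehat{\Theta}_j\|_1\leq\|\Omega_j\|_1$ is lost. We bound $\|\widehat{\Theta}_j\|_1$ through the dual program. Its constraint $\|\widehat{\Sig}^{\mA}w\|_\infty\leq\lam_{\Theta}$ implies $w^{\T}\widehat{\Sig}^{\mA}w\leq\lam_{\Theta}\|w\|_1$. The $\ell_1$-penalty in the dual objective therefore dominates a quadratic form, and so it can absorb an error that is small in $\ell_2$-norm.

\subsection{The transpose in Step 1}

Display (9) of \citet{LCL} has $M$ where (\ref{eq-D}) has $M^{\T}$. Their proof bounds the entries of $I_p-M\widehat{\Sig}$ by $\lCL$, and controls left multiplication by $M-\Omega$ through its column-wise $\ell_1$-norm. Since $M$ need not be symmetric, both steps call for $M^{\T}$. Hence (\ref{eq-D}) is the estimator to which their argument applies. The correction cannot be avoided.

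\begin{proposition}[The transpose is needed]
\label{prop}
If $M^{\T}$ is replaced by $M$ in (\ref{eq-D}), then along some sequence of models satisfying the hypotheses of Theorem \ref{thm}, $\|\widehat{\Omega}_1-\Omega_1\|_2^2/(\psi+n^{-1})\to\infty$ in probability.
\end{proposition}

\section{Discussion}
\label{sec-diss}

The analysis of Step 2 uses nothing about $\widehat{\Delta}^{\mA}$ except its row-wise $\ell_2$-error. In particular, the dependence between $\widehat{\Delta}^{\mA}$ and $\widehat{\Sig}^{\mA}$ plays no role, and any estimator of the divergence with the same accuracy, computed without the second fold, gives the same rate. The analysis of Step 3 uses nothing about the candidates except their independence of the second fold. The results of \citet{LCL} on inference and on lower bounds are separate theorems and are not reproved here.

{\small
\begin{thebibliography}{99}
\bibitem[Bickel et~al.(2009)]{BRT09} Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. {\it Ann. Statist.} 37, 1705--1732.
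\bibitem[Cai et~al.(2011)]{Cai11} Cai, T. T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. {\it J. Amer. Statist. Assoc.} 106, 594--607.
\bibitem[Cand\`es and Tao(2007)]{CT07} Cand\`es, E. and T. Tao (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.} 35, 2313--2351.
\bibitem[He et~al.(2022)]{He22} He, Y., Q. Li, Q. Hu, and L. Liu (2022). Transfer learning in high-dimensional semi-parametric graphical models with application to brain connectivity analysis. arXiv:2112.13356.
\bibitem[Ledoux and Talagrand(1991)]{LT91} Ledoux, M. and M. Talagrand (1991). {\it Probability in Banach Spaces}. Springer.
\bibitem[Li et~al.(2020)]{LCL} Li, S., T. T. Cai, and H. Li (2020). Transfer learning in large-scale Gaussian graphical models with false discovery rate control. arXiv:2010.11037. A later version, not examined here, appeared in {\it J. Amer. Statist. Assoc.} (2023), 2171--2183.
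\bibitem[Mazumder et~al.(2019)]{MWZ} Mazumder, R., S. Wright, and A. Zheng (2019). Computing estimators of Dantzig selector type via column and constraint generation. arXiv:1908.06515.
\bibitem[Nemirovski(2000)]{Nem00} Nemirovski, A. (2000). Topics in non-parametric statistics. In {\it Lecture Notes in Math.} 1738. Springer.
\bibitem[Plan and Vershynin(2014)]{PV14} Plan, Y. and R. Vershynin (2014). Dimension reduction by random hyperplane tessellations. {\it Discrete Comput. Geom.} 51, 438--461.
\bibitem[Raskutti et~al.(2010)]{RWY10} Raskutti, G., M. J. Wainwright, and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. {\it J. Mach. Learn. Res.} 11, 2241--2259.
\bibitem[Ren et~al.(2024)]{Ren24} Ren, M., Y. Zhen, and J. Wang (2024). Transfer learning for tensor Gaussian graphical models. {\it J. Mach. Learn. Res.} 25(396), 1--40. arXiv:2211.09391.
\bibitem[Tsybakov(2003)]{Tsy03} Tsybakov, A. B. (2003). Optimal rates of aggregation. In {\it Learning Theory and Kernel Machines}, 303--313. Springer.
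\bibitem[Vershynin(2018)]{Ver18} Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\bibitem[von Rosen(1988)]{vR88} von Rosen, D. (1988). Moments for the inverted Wishart distribution. {\it Scand. J. Statist.} 15, 97--109.
\bibitem[Yang et~al.(2027)]{YZR} Yang, L., G. Zhu, and M. Ren (2027). Beyond overall similarity: element-wise local transfer learning for high-dimensional Gaussian graphical models. arXiv:2612.40557.
\bibitem[Zhao et~al.(2024)]{ZMK} Zhao, B., C. Ma, and M. Kolar (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.
\bibitem[Zhao and Li(2017)]{ZL} Zhao, Y.-B. and D. Li (2017). A theoretical analysis of sparse recovery stability of Dantzig selector and LASSO. arXiv:1711.03783.
\end{thebibliography}
}

\appendix

\section{Proof of Theorem \ref{thm}}
\label{app-proof}

We state three lemmas, deduce the theorem, and then prove the lemmas.

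\subsection{Three lemmas}

\begin{lemma}[Sample covariance]
\label{lem-conc}
Let $y_1,\dots,y_N\in\R^p$ be independent centered Gaussian vectors whose covariance matrices have eigenvalues in $[1/C,C]$. Put $S=N^{-1}\sum_iy_iy_i^{\T}$ and suppose $\tau=\sqrt{\log p/N}\leq\tau_0$. Fix a set $\mathcal V$ of at most $3p$ vectors of length at most $C^2$. There is $\kappa=\kappa(C,\tau_0)$ such that, with probability at least $1-2p^{-2}$,
\begin{align}
|a^{\T}(S-\E S)b|&\leq\kappa\tau&&\text{for all }a,b\in\mathcal V,\label{eq-max}\\
\|u\|_2&\leq\kappa\big(\sqrt{u^{\T}Su}+\tau\|u\|_1\big)&&\text{for all }u\in\R^p.\label{eq-re}
\end{align}
\end{lemma}

\begin{lemma}[Dantzig selector with an infeasible target]
\label{lem-dual}
Let $S$ be positive semidefinite and satisfy (\ref{eq-re}), and let $\lam\geq\tau>0$. Suppose that $\omega,r,b\in\R^p$ and $s\geq1$ satisfy
\[
\|\omega\|_0\leq s,\qquad\|S\omega+r-b\|_\infty\leq\lam/2,\qquad\rho:=\sqrt s\lam+\|r\|_2\leq\frac1{10\kappa}.
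\]
Then $\min\{\|\theta\|_1:\|S\theta-b\|_\infty\leq\lam\}$ is feasible, and every minimizer $\hat\theta$ obeys
\[
\|\hat\theta-\omega\|_2\leq7\kappa^2\rho,\qquad\lam\|\hat\theta-\omega\|_1\leq40\kappa^2\rho^2 .
\]
\end{lemma}

\begin{lemma}[Aggregation]
\label{lem-agg}
Let $L_j$ be the span of $M_j$ and $\widehat{\Theta}_j$, and let $\mathcal F$ be the $\sigma$-field of the first fold and the auxiliary samples. If $m\geq6$, then for an absolute constant $C_0$,
\[
\E\big[\|\widehat{\Omega}_j-\Omega_j\|_{\Sig}^2\mid\mathcal F\big]\leq\min_{\theta\in L_j}\|\theta-\Omega_j\|_{\Sig}^2+C_0\Omega_{j,j}/m .
\]
\end{lemma}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $\mathcal V$ consist of the columns of $I_p$, $\Omega$ and $\Omega\Sig^{\mA}$. Let $\mathcal E\in\mathcal F$ be the event that (\ref{eq-max}) and (\ref{eq-re}) hold for $(S,\tau)=(\widehat{\Sig},\eps)$ and, if $n_{\mA}\geq n$, also for $(\widehat{\Sig}^{\mA},\eps_{\mA})$. Since $\eps\leq s\eps\leq\sqrt{c_3}$, Lemma \ref{lem-conc} gives $\P(\mathcal E)\geq1-4p^{-2}$ for some $\kappa=\kappa(C,c,c_3)\geq C$. We require
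\begin{equation}
\label{eq-const}
c_0,c_2\geq2\kappa,\qquad c_1\geq2\kappa+41\kappa^3c_0\sqrt{c_3}.
\end{equation}
We claim that on $\mathcal E$,
\begin{equation}
\label{eq-claim}
\min_{\theta\in L_j}\|\theta-\Omega_j\|_2^2\lesssim\psi\quad\text{for every }j.
\end{equation}
It suffices to apply Lemma \ref{lem-dual} to $M_j$ or to $\widehat{\Theta}_j$, with $\omega=\Omega_j$ and $\rho^2\lesssim\psi$. The requirement $\rho\leq1/(10\kappa)$ costs nothing here: if it fails, then $\psi\gtrsim1$ and $\theta=0$ proves (\ref{eq-claim}).

\underline{(i) $n_{\mA}<n$ or $h>s\eps$}. In this case $s\eps^2\leq2\psi$. By (\ref{eq-max}), $\|\widehat{\Sig}\Omega_j-e_j\|_\infty\leq\lCL/2$. So Lemma \ref{lem-dual} applies to $M_j$ with $r=0$ and $\rho^2=s\lCL^2\lesssim\psi$.

\underline{(ii) $n_{\mA}\geq n$ and $h\leq s\eps$}. In this case $s\eps_{\mA}^2+h\delta_n\leq2\psi$. The same application of Lemma \ref{lem-dual} to $M_j$ gives
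\begin{equation}
\label{eq-l1}
\|M-\Omega\|_{\infty,1}\leq40\kappa^2s\lCL .
\end{equation}
(If $\sqrt s\lCL>1/(10\kappa)$, then (\ref{eq-l1}) follows from the feasibility of $\Omega_j$, which gives $\|M_j-\Omega_j\|_1\leq2\|\Omega_j\|_1\leq2C\sqrt s$.) Put
\[
E=\widehat{\Sig}^{\mA}-\widehat{\Sig}-\widehat{\Sig}\Delta^{\mA}=(\widehat{\Sig}^{\mA}-\Sig^{\mA})-(\widehat{\Sig}-\Sig)\Omega\Sig^{\mA}.
\]
By (\ref{eq-max}), the entries of $E$ and of $\Omega E$ are at most $2\kappa\eps$ in absolute value. Thus $\Delta^{\mA}$ is feasible in (\ref{eq-init}), and $\|\Dinit-\Delta^{\mA}\|_{\infty,1}\leq2h$. From (\ref{eq-D}),
\begin{equation}
\label{eq-dec}
D-\Delta^{\mA}=(I_p-\widehat{\Sig}M)^{\T}(\Dinit-\Delta^{\mA})+\Omega E+(M-\Omega)^{\T}E .
\end{equation}
Using (\ref{eq-l1}), $h\leq s\eps\leq\sqrt{c_3}$ and (\ref{eq-const}), we get
\[
\|D-\Delta^{\mA}\|_{\infty,\infty}\leq2h\lCL+2\kappa\eps(1+40\kappa^2s\lCL)\leq2\lam_{\Delta}.
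\]
Hence $\widehat{\Delta}^{\mA}_{j,k}$ is the point nearest to zero in an interval of length $4\lam_{\Delta}$ containing $\Delta^{\mA}_{j,k}$, and its error is at most $|\Delta^{\mA}_{j,k}|\wedge4\lam_{\Delta}$. The row error $r=(\widehat{\Delta}^{\mA}-\Delta^{\mA})^{\T}e_j$ therefore satisfies
\[
\|r\|_2^2\leq\|r\|_1\|r\|_\infty\leq h(h\wedge4\lam_{\Delta})\lesssim h\delta_n .
\]
The program for $\widehat{\Theta}_j$ has $b=(\widehat{\Delta}^{\mA}+I_p)^{\T}e_j=\Sig^{\mA}\Omega_j+r$, and by (\ref{eq-max}),
\[
\|\widehat{\Sig}^{\mA}\Omega_j+r-b\|_\infty=\|(\widehat{\Sig}^{\mA}-\Sig^{\mA})\Omega_j\|_\infty\leq\lam_{\Theta}/2 .
\]
So Lemma \ref{lem-dual} applies to $\widehat{\Theta}_j$ with $\rho^2\lesssim s\eps_{\mA}^2+h\delta_n\lesssim\psi$. This proves (\ref{eq-claim}).

Lemma \ref{lem-agg} and (\ref{eq-claim}) give
\[
\max_j\E\big[\|\widehat{\Omega}_j-\Omega_j\|_2^2\,1_{\mathcal E}\big]\lesssim\psi+1/n .
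\]
Markov's inequality, applied to one column and to the average over columns, yields (\ref{eq-rate}) when $p\to\infty$. Along any subsequence with $p$ bounded, the CLIME constraint alone gives $M=\widehat{\Sig}^{-1}\{I_p+O(\lCL)\}=\Omega+O_P(n^{-1/2})$, and Lemma \ref{lem-agg} again yields (\ref{eq-rate}).
\end{proof}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lem-conc}]
The products $(a^{\T}y_i)(b^{\T}y_i)$ are independent, with sub-exponential norms bounded in terms of $C$. Bernstein's inequality \citep[Corollary 2.8.3]{Ver18} gives $\P(|a^{\T}(S-\E S)b|>t)\leq2e^{-\gamma N(t^2\wedge t)}$ for some $\gamma=\gamma(C)>0$. With $t=\kappa\tau$ and $\kappa$ large, a union bound shows that (\ref{eq-max}) fails with probability at most $p^{-2}$.

Next, let $Z=\sup_{\|u\|_1\leq1}\big|N^{-1}\sum_i(|y_i^{\T}u|-\E|y_i^{\T}u|)\big|$, and let $\xi_i$ be independent random signs. Symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT91} each cost a factor of two, so
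\[
\E Z\leq4\,\E\Big\|\frac1N\sum_i\xi_iy_i\Big\|_\infty\leq4\sqrt{2C\log(2p)/N}\leq8\sqrt C\tau .
\]
As a function of the standardized Gaussian coordinates, $Z$ is $\sqrt{C/N}$-Lipschitz. Gaussian concentration gives $\P(Z>\E Z+t)\leq e^{-Nt^2/(2C)}$, so $Z\leq10\sqrt C\tau$ with probability at least $1-p^{-2}$. This implies (\ref{eq-re}), because by homogeneity
\[
\sqrt{u^{\T}Su}\geq\frac1N\sum_i|y_i^{\T}u|\geq\sqrt{\frac2{\pi C}}\|u\|_2-Z\|u\|_1\quad\text{for all }u.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-dual}]
Put $F(u)=u^{\T}Su+\lam\|u\|_1$. By (\ref{eq-re}) and $10\kappa\rho\leq1$, every $u$ satisfies
\begin{equation}
\label{eq-F}
10\rho\|u\|_2\leq10\kappa\rho\sqrt{u^{\T}Su}+\lam\|u\|_1\leq F(u)+25\kappa^2\rho^2 .
\end{equation}
Linear programming duality states that
\[
\min\{\lam\|\theta\|_1:\|S\theta-b\|_\infty\leq\lam\}=\sup\{b^{\T}w-\lam\|w\|_1:\|Sw\|_\infty\leq\lam\},
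\]
and that the left side is feasible if the right side is finite. If $\|Sw\|_\infty\leq\lam$, then $F(w)\leq2\lam\|w\|_1$, and so
\[
b^{\T}w-\lam\|w\|_1\leq\omega^{\T}Sw+r^{\T}w-\tfrac12\lam\|w\|_1\leq\lam\|\omega\|_1+\rho\|w\|_2-\tfrac14F(w)\leq\lam\|\omega\|_1+3\kappa^2\rho^2
\]
by (\ref{eq-F}). Thus $\hat\theta$ exists and $\lam\|\hat\theta\|_1\leq\lam\|\omega\|_1+3\kappa^2\rho^2$.

Let $u=\hat\theta-\omega$ and let $J$ be the support of $\omega$. Since $\|\hat\theta\|_1\geq\|\omega\|_1+\|u\|_1-2\|u_J\|_1$,
\begin{equation}
\label{eq-cone}
\lam\|u\|_1\leq2\sqrt s\lam\|u\|_2+3\kappa^2\rho^2 .
\end{equation}
Using $\|Su-r\|_\infty\leq3\lam/2$, then (\ref{eq-cone}), then (\ref{eq-F}),
\[
F(u)\leq\tfrac52\lam\|u\|_1+\|r\|_2\|u\|_2\leq5\rho\|u\|_2+\tfrac{15}2\kappa^2\rho^2\leq\tfrac12F(u)+20\kappa^2\rho^2 .
\]
Hence $\lam\|u\|_1\leq F(u)\leq40\kappa^2\rho^2$, and (\ref{eq-F}) gives $\|u\|_2\leq7\kappa^2\rho$.
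\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-agg}]
Condition on $\mathcal F$ and let $d=\dim L_j\leq2$; the case $d=0$ is trivial. Choose a basis $Q\in\R^{p\times d}$ of $L_j$ with $Q^{\T}\Sig Q=I_d$, and put $W=Q^{\T}\widetilde{\Sig}Q$ and $q=Q^{\T}e_j=Q^{\T}\Sig\Omega_j$. Writing $B_j=QT$ with $T$ of full row rank shows that $\widehat{\Omega}_j=QW^{-1}q$. The $\Sig$-orthogonal projection of $\Omega_j$ onto $L_j$ is $Qq$. Therefore $\|q\|_2^2\leq\|\Omega_j\|_{\Sig}^2=\Omega_{j,j}$, and by the Pythagorean theorem,
\[
\|\widehat{\Omega}_j-\Omega_j\|_{\Sig}^2=\min_{\theta\in L_j}\|\theta-\Omega_j\|_{\Sig}^2+q^{\T}(W^{-1}-I_d)^2q .
\]
The matrix $mW$ is standard Wishart with $m>d+3$ degrees of freedom, so \citep{vR88}
\[
\E W^{-1}=\frac{m}{m-d-1}I_d,\qquad\E W^{-2}=\frac{m^2(m-1)}{(m-d)(m-d-1)(m-d-3)}I_d .
\]
Both coefficients are $1+O(1/m)$. Hence $\E(W^{-1}-I_d)^2=O(1/m)I_d$.
\end{proof}

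\section{Proof of Proposition \ref{prop}}
\label{app-ex}

The example has a hub, at which CLIME makes an error of the same sign in every column. It has $s=p<n$, which the hypotheses of the theorem allow. For vectors, $O_P$ and $o_P$ refer to the $\ell_2$-norm.

\begin{proof}[Proof of Proposition \ref{prop}]
\underline{(i) The model}. Let $s=p=2t+1\to\infty$, $n\sim p^{2.2}\log p$ and $n_{\mA}=n^2$, with one auxiliary study. Thus $\eps\sim p^{-1.1}$ and $s^2\log p=o(n)$. Write $\one$ for a vector of ones, and set
\begin{gather*}
a=(0,\one_t^{\T},2\one_t^{\T})^{\T}/(4\sqrt p),\qquad y=(0,2\one_t^{\T},-\one_t^{\T})^{\T},\\
\Omega=I_p+\one\one^{\T}/p+e_1a^{\T}+ae_1^{\T},\qquad\Sig^{\mA}=\Sig+p^{-1.2}yy^{\T}.
\end{gather*}
Since $\|a\|_2\leq1/2$, the eigenvalues of $\Omega$ lie in $[1/2,5/2]$. Also $\|\Sig^{\mA}-\Sig\|_2\to0$, so Condition \ref{cond1} holds. Since $\Omega y=y+(t/p)\one$, the entries of $\Delta^{\mA}=p^{-1.2}\Omega yy^{\T}$ are at most $6p^{-1.2}$ in absolute value. We may take $h=12p^{-0.2}$, and then $\psi+1/n=O(p^{-1.3})$.

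We work on the event $\mathcal E$ of Appendix \ref{app-proof}; all assertions below hold with probability tending to one. The spectral bound for Gaussian sample covariances \citep[Theorem 4.7.1]{Ver18} gives
\begin{equation}
\label{eq-op}
\|\widehat{\Sig}-\Sig\|_2+\|\widehat{\Sig}^{\mA}-\Sig^{\mA}\|_2=O_P(\sqrt{p/n})=o_P(p^{-0.6}).
\end{equation}

\underline{(ii) CLIME}. Let $H=\widehat{\Sig}^{-1}$, $G=\widehat{\Sig}-\Sig$ and $g=H\one$. The identity $H-\Omega=-\Omega G\Omega+\Omega GHG\Omega$, with (\ref{eq-max}) and (\ref{eq-op}), gives $\|H-\Omega\|_{\infty,\infty}=O_P(p^{-1.1})$. All entries of $\Omega$ are at least $1/p$, so $H_{i,k}/\Omega_{i,k}\to1$ uniformly in probability. In particular, $g$ is positive and $g_1\asymp\sqrt p$. Moreover, $(\Omega\one)_i\leq3p\min_k\Omega_{i,k}$ for all $i$, and $p\lCL\to0$. So $H-\lCL g\one^{\T}$ has positive entries.

A feasible point for column $k$ is $\theta=H(e_k+z)$ with $\|z\|_\infty\leq\lCL$. It satisfies
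\[
\|\theta\|_1\geq\one^{\T}\theta=g^{\T}(e_k+z)\geq g^{\T}(e_k-\lCL\one),
\]
with equality throughout exactly when $z=-\lCL\one$. Therefore $M=H-\lCL g\one^{\T}$. In particular $\widehat{\Sig}M_1=e_1-\lCL\one$, and (\ref{eq-op}) gives
\begin{equation}
\label{eq-ex1}
\Sig M_1=e_1-\lCL\{\one+o_P(\sqrt p)\}.
\end{equation}

\underline{(iii) Transfer}. The first row of $M$ is $w=H_1-\lCL g_1\one$. It has $\|w\|_2=O_P(1)$ and $w^{\T}y=O_P(1)-\lCL g_1t$. Hence $\beta=p^{-1.2}w^{\T}y$ satisfies $|\beta|\asymp p^{-0.8}$. Since
\[
\|\widehat{\Sig}^{\mA}-\widehat{\Sig}\|_{\infty,\infty}\leq4p^{-1.2}+\kappa\eps+\kappa\eps_{\mA}\leq\lam_{\Delta},
\]
we have $\Dinit=0$. Without the transpose, $D=M(\widehat{\Sig}^{\mA}-\widehat{\Sig})$, whose first row is $\beta y+o_P(p^{-0.6})$ by (\ref{eq-op}). Step 2 is feasible because $\widehat{\Sig}^{\mA}$ is invertible. The tolerances in (\ref{eq-thr}) and Step 2 contribute at most $\sqrt p(2\lam_{\Delta}+\lam_{\Theta})$ in $\ell_2$-norm, so
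\[
\widehat{\Sig}^{\mA}\widehat{\Theta}_1=e_1+\beta y+O_P(p^{-0.6}).
\]
Also $\widehat{\Sig}^{\mA}\Omega_1=e_1+O_P(p^{-0.6})$, because $y^{\T}\Omega_1=t/p$. Subtract, and use $\|\beta y\|_2\asymp p^{-0.3}$ and $\|\Sig(\widehat{\Sig}^{\mA})^{-1}-I_p\|_2=o_P(1)$, to get
\begin{equation}
\label{eq-ex2}
\Sig\widehat{\Theta}_1=e_1+\beta\{y+o_P(\sqrt p)\}.
\end{equation}

\underline{(iv) Aggregation}. The Gram matrix of $e_1$, $\one/\sqrt p$ and $y/\sqrt p$ has a positive definite limit. By (\ref{eq-ex1}) and (\ref{eq-ex2}), simultaneously for all $v_1,v_2\in\R$,
\[
\|\Sig(v_1M_1+v_2\widehat{\Theta}_1-\Omega_1)\|_2^2\gtrsim(v_1+v_2-1)^2+p\lCL^2v_1^2+p\beta^2v_2^2\geq p\lCL^2/3\asymp p^{-1.2}.
\]
Since $\widehat{\Omega}_1\in L_1$, we conclude that $\|\widehat{\Omega}_1-\Omega_1\|_2^2\gtrsim p^{-1.2}$, whereas $\psi+1/n=O(p^{-1.3})$.
\end{proof}

\end{document}
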